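\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\BA}{\boldsymbol{A}}\newcommand{\BB}{\boldsymbol{B}}\newcommand{\BC}{\boldsymbol{C}}
\newcommand{\BD}{\boldsymbol{D}}\newcommand{\BF}{\boldsymbol{F}}\newcommand{\BG}{\boldsymbol{G}}
\newcommand{\BH}{\boldsymbol{H}}\newcommand{\BJ}{\boldsymbol{J}}\newcommand{\BK}{\boldsymbol{K}}
\newcommand{\BL}{\boldsymbol{L}}\newcommand{\BM}{\boldsymbol{M}}\newcommand{\BN}{\boldsymbol{N}}
\newcommand{\BO}{\boldsymbol{O}}\newcommand{\BP}{\boldsymbol{P}}\newcommand{\BQ}{\boldsymbol{Q}}
\newcommand{\BR}{\boldsymbol{R}}\newcommand{\BS}{\boldsymbol{S}}\newcommand{\BT}{\boldsymbol{T}}
\newcommand{\BU}{\boldsymbol{U}}\newcommand{\BV}{\boldsymbol{V}}\newcommand{\BW}{\boldsymbol{W}}
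\newcommand{\BX}{\boldsymbol{X}}\newcommand{\BY}{\boldsymbol{Y}}\newcommand{\BZ}{\boldsymbol{Z}}
\newcommand{\I}{\boldsymbol{I}}\newcommand{\bw}{\boldsymbol{w}}\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\BLambda}{\boldsymbol{\Lambda}}\newcommand{\BDelta}{\boldsymbol{\Delta}}
\newcommand{\BSigma}{\boldsymbol{\Sigma}}\newcommand{\BPsi}{\boldsymbol{\Psi}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\lag}{\langle}\newcommand{\rag}{\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}\DeclareMathOperator{\Od}{O}\DeclareMathOperator{\BDG}{BDG}
\DeclareMathOperator{\blkdiag}{blkdiag}\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{\bf The Landscape Threshold $2p/(d+1)$ in Orthogonal Synchronization Holds for $2p\ge 3(d+1)$ and Fails for $p$ Close to $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
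\maketitle

\begin{abstract}
Synchronization over the orthogonal group $\Od(d)$ is often solved through a rank-$p$ Burer-Monteiro factorization of its semidefinite relaxation. The factorized problem is nonconvex, but it has no spurious second-order critical point when the certificate matrix of the relaxation is well conditioned. Ling conjectured that any condition number below $2p/(d+1)$ suffices, which would be best possible. We prove this for all $(p,d)$ with $2p\ge 3(d+1)$. For the remaining ranks $p>d$ we give an explicit threshold, so that Ling's guarantee is strictly improved for every $p>d\ge2$. We also show that a restriction on $p/d$ is necessary: the conjecture is false. For any $\varrho<(3+\sqrt2)/4$, all large $d$ and all $d<p\le\varrho d$, there are spurious local minimizers with condition number below $2p/(d+1)$. Both results come from one exact reformulation of the second-order condition.
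\end{abstract}

\section{Preliminaries}

In orthogonal group synchronization, one observes noisy copies $\BA_{ij}=\BA_{ji}^\top$ of the products $\BO_i\BO_j^\top$ and wants to estimate $\BO_1,\dots,\BO_n\in\Od(d)$. The case $d=1$ covers community detection, while $d\ge2$ arises in point cloud alignment, cryo-EM and robotics; see~\cite{L23,MB24} for background.

\paragraph{Least squares and semidefinite relaxation:}
The least squares estimator maximizes $\lag\BA,\BZ\BZ^\top\rag$ over the matrices $\BZ\in\RR^{nd\times d}$ with $n$ orthogonal blocks. Its semidefinite relaxation (SDR) replaces $\BZ\BZ^\top$ by any $\BX\succeq0$ with diagonal blocks $\I_d$. Let $\BDG$ be the map that keeps the symmetric parts of the diagonal blocks and erases the other blocks. Then $\BZ\BZ^\top$ is the only solution of the SDR as soon as the \emph{certificate} $\BL:=\BDG(\BA\BZ\BZ^\top)-\BA$ satisfies
\begin{equation}\label{eq:cert}
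\BL\BZ=0,\qquad \BL\succeq0,\qquad\lambda_{d+1}(\BL)>0,
\end{equation}
where eigenvalues are listed in increasing order~\cite{L23}. We assume~\eqref{eq:cert} throughout and write $\cond(\BL):=\lambda_{\max}(\BL)/\lambda_{d+1}(\BL)$. Every matrix satisfying~\eqref{eq:cert} is a certificate, namely for $\BA=-\BL$.

\paragraph{Burer-Monteiro factorization:}
To reduce the number of variables, one sets $\BX=\BS\BS^\top$ with $\BS\in\RR^{nd\times p}$~\cite{BM03}. Up to an additive constant, the problem becomes
\begin{equation}\label{def:bm}
\min_{\BS\in\St(p,d)^{\otimes n}}\lag\BL,\BS\BS^\top\rag,\qquad \St(p,d):=\{\BS_i\in\RR^{d\times p}:\BS_i\BS_i^\top=\I_d\}.
\end{equation}
A second-order critical point is \emph{spurious} if $\BS\BS^\top\ne\BZ\BZ^\top$, and the landscape is \emph{benign} if there is none. Guarantees for generic data need $p$ to grow like $\sqrt n$~\cite{BVB20,WW20}. For $p$ independent of $n$, the question is the following.
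\begin{center}\emph{How large can $\cond(\BL)$ be before a spurious point may appear?}\end{center}

\paragraph{Condition number and the nonconvex landscape:}
Ling~\cite{L25} discovered that the condition number alone controls the landscape, with the threshold $(p+d-2)/(2d)$. For $d=1$, Rakoto Endor and Waldspurger~\cite{EW24} obtained the optimal threshold $p$, and McRae~\cite{M25} extended their theorem to diagonal preconditioning and to complex spheres. For $d\ge2$, the best published threshold that we know of is the quantity $\alpha_G(p,d)$ of Ling~\cite[Theorem 2.1]{L26}, which is the work closest to ours. The same paper gives a spurious point with $\cond(\BL)=2p/(d+1)$ and shows that points with $\BZ^\top\BS=0$ cannot do better~\cite[Theorem 2.9]{L26}. It conjectures that the landscape is benign whenever
\begin{equation}\label{eq:conj}
\cond(\BL)<\frac{2p}{d+1};
\end{equation}
see~\cite[Conjecture 2.11]{L26}. For large $d$ and $p/d$, this exceeds $\alpha_G(p,d)$ by a factor close to four.

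We prove the conjecture for $2p\ge3(d+1)$, improve on $\alpha_G(p,d)$ at all other ranks $p>d\ge2$, and disprove the conjecture when $d$ is large and $1<p/d\le1.1$. Our arguments use several earlier ideas. Averaging the Hessian over directions generated by one matrix common to all blocks appears in~\cite{MMMO17,MTG20,MB24,L25}. Correcting this average with the first-order condition and the mean of the blocks is the key step of~\cite{EW24,M25,L26}. Our counterexamples are biased versions of the ``twisted states'' of~\cite{EW24,L26}. The new ingredients are an exact dual form of the second-order condition, and a weighting of the test directions that discounts the columns in which the blocks already agree.

\section{Main results}

Matrices and vectors are in boldface, $\lag\BX,\BY\rag=\Tr(\BX\BY^\top)$, $\|\cdot\|$ is the operator or Euclidean norm, and $x_+=\max\{x,0\}$. A matrix $\BV\in\RR^{nd\times p}$ is \emph{tangent} at $\BS$ if every $\BV_i\BS_i^\top$ is skew-symmetric. With $\BLambda:=\BDG(\BL\BS\BS^\top)$, the point $\BS$ is second-order critical for~\eqref{def:bm} when
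\begin{equation}\label{eq:socp}
\BL\BS=\BLambda\BS,\qquad\lag\BV,(\BL-\BLambda)\BV\rag\ge0\quad\text{for all tangent }\BV.
\end{equation}

\begin{theorem}[\bf Main theorem]\label{thm:main}
Let $p>d\ge1$ and let $\BL$ satisfy~\eqref{eq:cert}. Define
\[
\alpha(p,d):=\begin{cases}\dfrac{2p}{d+1},&2p\ge3(d+1),\\[3mm]
\dfrac{4p+1+\sqrt{(4p+1)^2-16p(d+1)}}{4(d+1)},&2p<3(d+1).\end{cases}
\]
If $\cond(\BL)<\alpha(p,d)$, then every second-order critical point of~\eqref{def:bm} satisfies $\BS\BS^\top=\BZ\BZ^\top$.
\end{theorem}

Section~\ref{ss:compare} compares this with earlier work. Section~\ref{ss:tight} discusses optimality and states the counterexamples, Section~\ref{ss:app} gives applications, and Section~\ref{ss:road} outlines the proofs.

\subsection{Values of $\alpha(p,d)$ and comparison with $\alpha_G(p,d)$}\label{ss:compare}

\begin{proposition}\label{prop:compare}
For all $p>d\ge2$ we have $\alpha_G(p,d)<p/d\le\alpha(p,d)$.
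\end{proposition}

\begin{table}[h!]\centering
\caption{$\alpha(p,d)$, with $\alpha_G(p,d)$ from~\cite[Table 1]{L26} in parentheses. Bold entries are optimal.}
\medskip
\begin{tabular}{c|cccc}\hline
$d$&$p=d+1$&$p=d+2$&$p=d+3$&$p=d+4$\\\hline
2&1.50 (1.11)&2.24 (1.48)&{\bf 3.33} (1.85)&{\bf 4.00} (2.21)\\
3&1.42 (1.01)&2.00 (1.23)&{\bf 3.00} (1.47)&{\bf 3.50} (1.69)\\
4&1.37 ($<1$)&1.85 (1.14)&2.29 (1.32)&{\bf 3.20} (1.48)\\
5&1.33 ($<1$)&1.75 (1.10)&2.12 (1.24)&{\bf 3.00} (1.36)\\\hline
\end{tabular}
\end{table}

\subsection{Tightness of the bound and future work}\label{ss:tight}

Let $\alpha_*(p,d)$ be the infimum of $\cond(\BL)$ over all $n$ and all certificates for which~\eqref{def:bm} is not benign. The example in~\cite[Theorem 2.9(b)]{L26} gives $\alpha_*(p,d)\le2p/(d+1)$. Hence Theorem~\ref{thm:main} yields
\[
\alpha_*(p,d)=\frac{2p}{d+1}\qquad\text{whenever }2p\ge3(d+1).
\]
This identity does not extend to all ranks.

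\begin{theorem}[\bf Condition~\eqref{eq:conj} is not sufficient in general]\label{thm:false}
Let $\varrho_0:=(3+\sqrt2)/4=1.1035\ldots$
\begin{itemize}
\item[(a)] For each $\varrho\in(1,\varrho_0)$ there are $c>0$ and $d_0$ such that $\alpha_*(p,d)\le 2p/(d+1+c)$ whenever $d\ge d_0$ and $d<p\le\varrho d$.
\item[(b)] If $d\to\infty$ and $p/d\to\varrho\in(1,\varrho_0)$, then $\limsup\alpha_*(p,d)<2\varrho$.
\item[(c)] The sequence $\alpha_*(d+1,d)$ is nonincreasing, and its limit is strictly less than $2$.
\end{itemize}
The spurious points that prove (a) and (b) are local minimizers.
\end{theorem}

By (b) and (c), the conjectured threshold is wrong even to leading order in $d$. Together, the two theorems show that the smallest $\varrho$ for which the conjecture holds at all $p\ge\varrho(d+1)$ lies in $[\varrho_0,3/2]$. We do not determine this ratio, nor $\alpha_*(p,d)$ for $d\geq2$ and $2p<3(d+1)$. The gaps produced by our construction are small and require large $d$. For $d=2,3$, the ranks $p=d+1,d+2$ therefore remain open.

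\subsection{Applications}\label{ss:app}

The statistical results of~\cite[Section 2.3]{L26} use the landscape theorem only through a bound on $\cond(\BL)$, so they hold with $\alpha(p,d)$ in place of $\alpha_G(p,d)$.

For example, suppose that $\BA_{ij}-\BO_i\BO_j^\top$ has independent $\mathcal N(0,\sigma^2)$ entries. Put $x=C\sigma\sqrt{d/n}\,(\sqrt d+4\sqrt{\log n})$, with the absolute constant $C$ used there. In the regime where the SDR is tight and $x<1$, one has $\cond(\BL)\le(1+x)/(1-x)$ with high probability~\cite{L25,L26}. For $2p\ge3(d+1)$, the landscape is then benign if
\[
x<\frac{2p-d-1}{2p+d+1}.
\]
At $(p,d)=(6,3)$, this raises the admissible value of $x$ from $0.19$ to $0.5$.

\subsection{Roadmap of the proof}\label{ss:road}

Conjugating $\BL$ by $\blkdiag(\BZ_1,\dots,\BZ_n)$, we may assume $\BZ_i=\I_d$ for all $i$. Given a first-order critical point $\BS$ and a number $\kappa>1$, put
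\[
\beta:=\kappa-1,\qquad\BB:=\kappa\I-\BL,\qquad\BD:=\kappa\I-\BLambda .
\]
Then $\BB\BZ=\kappa\BZ$, $\BB\BS=\BD\BS$ and $\BL-\BLambda=\BD-\BB$. We treat the block index $i$ as uniformly random and write $\E$ for the average over it. Under $\E$ and in blockwise statements we omit $i$, so that $\BS$ and $\BD$ stand for $\BS_i$ and $\BD_{ii}$.

\paragraph{A dual form of the second-order condition.}
Let $\varphi(x,x'):=xx'/(x+x')$. For a $d\times d$ block $\BD\succ0$ with eigenvalues $D_a$, and a matrix $\BR$ written in an orthonormal eigenbasis of $\BD$, set
\[
\mathcal N_{\BD}(\BR):=\frac12\sum_{a,b=1}^d\varphi(D_a,D_b)(R_{ab}+R_{ba})^2 .
\]

\begin{lemma}\label{lem:dual}
Suppose $\BB\succeq0$ and $\BD\succ0$. For $\BU\in\RR^{nd\times p}$ and $\BF=\BB\BU$, let
\[
\mathcal Q(\BU):=\E\big[\mathcal N_{\BD}(\BD^{-1}\BF\BS^\top)-\lag\BF,\BD^{-1}\BF-\BU\rag\big].
\]
(a) If $\BS$ is second-order critical, then $\mathcal Q(\BU)\ge0$ for every $\BU$.

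\noindent(b) If $\BV$ is tangent and $\BB\BU=\BB\BV$, then $n^{-1}\lag\BV,(\BD-\BB)\BV\rag\ge\mathcal Q(\BU)$.
\end{lemma}

Part (a) leads to Theorem~\ref{thm:main}, and part (b) to Theorem~\ref{thm:false}.

\paragraph{Choice of the test directions.}
We prove Theorem~\ref{thm:main} by contradiction, with $\kappa=\alpha(p,d)$. After rescaling $\BL$, the hypothesis to be refuted is
\begin{equation}\label{eq:hyp}
1<\lambda_{d+1}(\BL)\le\lambda_{\max}(\BL)<\kappa,\qquad\BS\text{ is a spurious second-order critical point.}
\end{equation}
Define the constants
\[
\BM:=\E\BS,\qquad\BN:=\BM\BM^\top,\qquad\BSigma:=\I_p-\eta\BM^\top\BM,\qquad\eta\in\{0,\tfrac12\},
\]
and the $d\times d$ blocks
\begin{gather*}
\BC:=\BS\BM^\top,\qquad\BY:=\I-\BC,\qquad\BH:=\BY-\BLambda,\qquad\BG:=\kappa\I-\BD\BC=\BD\BY+\BLambda,\\
\BJ:=\BM(\I_p-\BS^\top\BS)\BM^\top=\BN-\BC^\top\BC,\qquad\BT:=\BS\BSigma\BS^\top=\I-\eta\BC\BC^\top.
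\end{gather*}
As stacked matrices, $\BY=\BZ-\BS\BM^\top$ and $\BG=\BB\BY$. On blocks we use the normalized notation $\tr=d^{-1}\Tr$, $(\cdot,\cdot)=d^{-1}\lag\cdot,\cdot\rag$ and $|\BX|^2=(\BX,\BX)$. The constants $\mu:=\tr\BN$, $\mu_2:=|\BN|^2$ and $v:=1-\mu$ lie in $[0,1]$. The following scalars depend on the block:
\[
\nu:=|\BC|^2,\quad e:=\tr\BJ=\mu-\nu,\quad y:=|\BY|^2,\quad\ell:=(\BLambda,\BY),\quad g:=(\BG,\BY).
\]
Note that $\|\BC\|\le1$, $0\preceq\BJ\preceq\BN\preceq\I$ and $0\le e\le\mu$.

\begin{lemma}[\bf Averaged second-order condition]\label{lem:avg}
Assume~\eqref{eq:hyp}. Then $\BD\succ0$. With $\tau:=\tr\BT$ and $\rho:=(p-d-\frac12)/d-\eta e$, all real $t,t'$ satisfy
\begin{equation}\label{eq:avg}
\E\Big[(t^2\tau+t'^2\rho)\,\ell-\Big((1-t)^2\tau+(1-t')^2\rho+\frac1{2d}\Big)g-t^2y\,(\BD,\BT)\Big]\le0 .
\end{equation}
\end{lemma}

We then show that the first-order condition makes the left side of~\eqref{eq:avg} positive. The choice $\eta=0$ handles $2p<3(d+1)$. The sharp bound uses $\eta=1/2$, and its main difficulty is the correlation between $y$ and $(\BD,\BT)$.

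\paragraph{Construction of the counterexamples.}
We take blocks whose rows are signed coordinate vectors. Most of the time, $j$ distinguished rows are tied to $j$ distinguished columns and carry slightly biased signs. The rest of the time, those columns are left empty.

\begin{proposition}\label{prop:example}
For every $\varrho\in[1,\varrho_0)$ there are $\gamma,\varepsilon>0$ with the following property. Suppose $|p/d-\varrho|<\varepsilon$ and $j$ is an integer with $1\le j\le\min\{\varepsilon d,p-d\}$, where $j=1$ if $\varrho=1$. Then, for some $n$, there is a certificate with $\cond(\BL)\le2p/(d+1+\gamma j)$ for which~\eqref{def:bm} has a spurious local minimizer.
\end{proposition}

\section{Proof}

Sections~\ref{ss:p1}--\ref{ss:p3} prove Theorem~\ref{thm:main} and Proposition~\ref{prop:compare}. Sections~\ref{ss:p4} and~\ref{ss:p5} prove Theorem~\ref{thm:false}; from the earlier sections they use only Section~\ref{ss:p1}.

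\subsection{Reformulation of the second-order condition}\label{ss:p1}

We record two facts. First, $\varphi$ is a positive semidefinite kernel on $(0,\infty)$, because $\varphi(x,x')=\int_0^\infty x\exp(-rx)\,x'\exp(-rx')\,dr$. Second, if $p>d$, then~\eqref{eq:socp} implies
\begin{equation}\label{eq:Lam}
\BLambda\preceq\lambda_{\max}(\BL)\I .
\end{equation}
Indeed, a matrix $\BV$ whose only nonzero block is $\BV_i=\bx\bw^\top$, with $\BS_i\bw=0$, is tangent. Testing these directions gives $\BLambda_{ii}\preceq\BL_{ii}$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
Expanding the squares shows that, for all $\BU,\BV$ and $\BF=\BB\BU$,
\begin{equation}\label{eq:identity}
\lag\BV,(\BD-\BB)\BV\rag=\|\BD^{1/2}(\BV-\BD^{-1}\BF)\|_F^2-\lag\BF,\BD^{-1}\BF-\BU\rag-\lag\BV-\BU,\BB(\BV-\BU)\rag .
\end{equation}
We minimize the first term on the right over tangent $\BV$, one block at a time. The component $\BV(\I_p-\BS^\top\BS)$ is unconstrained. What remains is the minimum of $\sum_{a,b}D_a(\Omega_{ab}-R_{ab})^2$ over skew-symmetric $\boldsymbol\Omega=\BV\BS^\top$, where $\BR=\BD^{-1}\BF\BS^\top$. Each pair $a<b$ contributes $\varphi(D_a,D_b)(R_{ab}+R_{ba})^2$, and each diagonal entry contributes $D_aR_{aa}^2$. The minimum is thus $\mathcal N_{\BD}(\BR)$. For (a), take the minimizing $\BV$ and use $\BB\succeq0$. For (b), note that the last term of~\eqref{eq:identity} vanishes.
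\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:avg}]
We have $\BB\succ0$, and $\BD\succ0$ by~\eqref{eq:Lam}. We sum $\mathcal Q(\BU)\ge0$ over $\BU=\BY\bx\bw^\top\BSigma^{1/2}$, where $\bx$ and $\bw$ run through the standard bases of $\RR^d$ and $\RR^p$.

Fix a block, work in an eigenbasis of $\BD$, and let $\boldsymbol f=\BD^{-1}\BG\bx$. Summing over $\bw$ gives
\begin{align*}
\sum_{\bw}\mathcal N_{\BD}\big(\boldsymbol f(\BS\BSigma^{1/2}\bw)^\top\big)&=\sum_{a,b}\varphi(D_a,D_b)(f_a^2T_{bb}+f_af_bT_{ab})\\
&\le\sum_{a,b}\varphi(D_a,D_b)f_a^2T_{bb}+\frac12\sum_aD_af_a^2 .
\end{align*}
The inequality holds because $\BT\preceq\I$ and the matrix $[\varphi(D_a,D_b)f_af_b]$ is positive semidefinite. The terms $\lag\BF,\BD^{-1}\BF-\BU\rag$ add up to $\Tr\BSigma\cdot\lag\BG,\BD^{-1}\BG-\BY\rag$.

Let $\BG_a,\BY_a$ denote rows. We have $\varphi(D_a,D_b)/D_a^2=1/D_a-1/(D_a+D_b)$ and $d\rho=\Tr\BSigma-\Tr\BT-\frac12$. Therefore
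\begin{equation}\label{eq:resolvent}
\E\sum_a\|\BG_a\|^2\Big(\frac{d\rho}{D_a}+\sum_b\frac{T_{bb}}{D_a+D_b}\Big)\le\Tr\BSigma\cdot\E\lag\BG,\BY\rag=d^2\,\E\Big[\Big(\tau+\rho+\frac1{2d}\Big)g\Big].
\end{equation}
Here $\rho\ge0$, since $\Tr\BSigma-\Tr\BT=\lag\BSigma,\I_p-\BS^\top\BS\rag\ge(p-d)/2$. Now apply
\[
\|\BG_a\|^2/x\ge2t\lag\BG_a,\BY_a\rag-t^2x\|\BY_a\|^2
\]
with $x=D_a+D_b$, and the same bound with $t'$ and $x=D_a$. Since $(\BD\BY,\BY)=g-\ell$, the left side of~\eqref{eq:resolvent} is at least
\[
d^2\,\E\big[\rho\,(2t'g-t'^2(g-\ell))+\tau\,(2tg-t^2(g-\ell))-t^2y\,(\BD,\BT)\big].
\]
Rearranging gives~\eqref{eq:avg}.
\end{proof}

\subsection{Supporting lemmas}\label{ss:p2}

Assume~\eqref{eq:hyp}. Put $\BW:=\BS-\BZ\BM$, which is nonzero, and $\BDelta:=(\BL-\I)\BW$. For a symmetric $p\times p$ matrix $\BX$, define $\Gamma(\BX):=\E(\BDelta,\BS\BX)$.

\begin{lemma}[\bf Consequences of the first-order condition]\label{lem:first}
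We have $\Gamma(\I)>0$ and
\begin{gather}
\Gamma(\BX)\ge\beta^{-1}\lambda_{\min}(\BX)\,\E(|\BH|^2+e)\qquad\text{for }\BX\succeq0,\label{eq:Gamma}\\
\E y=v-\E e,\qquad\E|\BC-\BN|^2=\mu-\mu_2-\E e,\label{eq:means1}\\
\E\ell=v+\Gamma(\I),\qquad\E g=\kappa v-(\mu-\mu_2)-\beta\E e-\Gamma(\BM^\top\BM)\le\kappa v.\label{eq:means2}
\end{gather}
\end{lemma}

\begin{proof}
Since $\BZ^\top\BL=0$ and $\BZ^\top\BW=0$, we have $\E[\BLambda\BS]=0$ and $\E\BDelta=0$. Hence $\Gamma(\BX)=\E(\BDelta,\BW\BX)$. On the orthogonal complement of the columns of $\BZ$, we have $\BL-\I\succ0$ and $(\BL-\I)^2\preceq\beta(\BL-\I)$. This gives $\Gamma(\I)>0$ and $\beta\Gamma(\BX)\ge\E(\BDelta,\BDelta\BX)$. Blockwise,
\begin{equation}\label{eq:Delta}
\BDelta=\BLambda\BS-\BS+\BM=-\BH^\top\BS+\BM(\I_p-\BS^\top\BS).
\end{equation}
Thus $|\BDelta|^2=|\BH|^2+e$, and~\eqref{eq:Gamma} follows. The identities~\eqref{eq:means1} follow from $\E\BC=\BN$.

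Next, $\E(\BLambda,\BC)=0$, so $\E\ell=\E(\BLambda\BS,\BS)=v+\Gamma(\I)$. Finally, $\BY=\BZ(\I-\BN)-\BW\BM^\top$ as stacked matrices. Therefore
\[
\E g=\kappa\E y-\E(\BL\BY,\BY)=\kappa\E y-\E|\BC-\BN|^2-\Gamma(\BM^\top\BM),
\]
which is the last identity.
\end{proof}

For the rest of this subsection let $\eta=1/2$. Introduce the fluctuations $u:=y-v$ and $\xi:=(\BC-\BN,\BN)$, and note that $\tr\BC-\mu=-(u+e)/2$. We have $\BD=\beta\I+\BC+\BH$, $\tau=1-\mu/2+e/2$ and $(\BC,\BT)=\tr\BC-\frac12(\BC,\BN-\BJ)$. Also, \eqref{eq:Delta} gives $(\BDelta,\BS\BSigma)=-(\BH,\BT)-\frac12(\BJ,\BC)$. Consequently
\begin{equation}\label{eq:DT}
(\BD,\BT)=\delta_0+\frac\beta2e+\Xi,\qquad\delta_0:=\beta\Big(1-\frac\mu2\Big)+\mu-\frac{\mu_2}2,
\end{equation}
where
\begin{equation}\label{eq:Xi}
\Xi:=\tr\BC-\mu-\frac\xi2-(\BDelta,\BS\BSigma)=-\frac u2-\frac\xi2-\frac12(\BJ,\BY)+(\BH,\BT).
\end{equation}
The first expression shows that $\E\Xi=-\Gamma(\BSigma)$.

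\begin{lemma}[\bf Blockwise estimates]\label{lem:block}
Every block satisfies
\begin{gather}
\tfrac49\xi^2+\tfrac58(3-\mu)|\BH|^2+\tfrac{15}4e-e\big(y+\tfrac43\ell\big)-u\,\Xi\ge0,\label{eq:b1}\\
g\le\kappa y+|\BH|^2+1,\label{eq:b2}\\
\tfrac76ey\le\tfrac79\mu(y+e)+\tfrac59e.\label{eq:b3}
\end{gather}
\end{lemma}

\begin{proof}
We use two elementary facts:
\begin{equation}\label{eq:facts}
\BY+\BY^\top=\BY^\top\BY+\I-\BC^\top\BC\succeq\BY^\top\BY+\BJ,\qquad y\le(1+\sqrt\nu)^2\le\min\{\tfrac32+3\nu,\ \tfrac43+4\nu\}.
\end{equation}

\noindent{\bf Proof of~\eqref{eq:b1}.} Substitute $\ell=y-(\BH,\BY)$ and the second expression in~\eqref{eq:Xi}, and complete the squares in $\xi$ and $\BH$. The left side is then at least
\[
\mathcal P:=\frac{23}{64}u^2+\frac u2(\BJ,\BY)+e\Big(\frac{15}4-\frac73y\Big)-\frac{|\frac43e\BY-u\BT|^2}{\frac{15}2(1-\mu/3)} .
\]
The denominator is at least $5$.

\emph{Case $u<0$.} Here $y\le1-|u|$, $(\BJ,\BY)\le2e$ and $|\BT|\le1$. Hence
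\[
\mathcal P\ge\tfrac{23}{64}u^2+\tfrac43e|u|+\tfrac{17}{12}e-\tfrac15\big(\tfrac43e+|u|\big)^2\ge0,
\]
by comparing coefficients and using $e^2\le e$.

\emph{Case $u\ge0$.} From~\eqref{eq:facts} and $\frac12\I\preceq\BT=\I-\frac12\BC\BC^\top$ we get
\[
(\BJ,\BY)\ge\tfrac12|\BJ|^2\ge\tfrac12e^2,\qquad(\BY,\BT)\ge\tfrac12\tr\BY=\tfrac14(u+2v+e),\qquad|\BT|^2\le1-\tfrac34\nu .
\]
Expanding the square and using $y=u+v$ gives
\[
|\tfrac43e\BY-u\BT|^2\le u^2\big(1-\tfrac34\nu-\tfrac23e\big)+\tfrac{10}9e^2u+\tfrac43ev\big(\tfrac43e-u\big).
\]
The coefficient of $u^2$ is at most $1-\mu/3$. Since $\frac{23}{64}-\frac2{15}>\frac9{40}$ and $\frac14>\frac29$, it follows that
\[
\mathcal P\ge\tfrac9{40}u^2-ex-\tfrac4{15}ev\big(\tfrac43e-u\big)_+,\qquad x:=\tfrac73y-\tfrac{15}4 .
\]
If $u\le\frac43e$, then $y\le v+\frac43\mu\le\frac43$, and so $\mathcal P\ge(\frac{23}{36}-\frac{16}{45})e\ge0$. Otherwise the last term vanishes, and we may assume $x>0$. The bound $y\le\frac32+3\nu$ reads $3e\le\frac92-3v-y$, whence
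\[
\tfrac65x+3e\le\tfrac95y-3v\le\tfrac95u .
\]
The arithmetic-geometric mean inequality gives $\frac{18}5ex\le\frac{81}{100}u^2$, that is, $ex\le\frac9{40}u^2$. Thus $\mathcal P\ge0$.

\smallskip\noindent{\bf Proof of~\eqref{eq:b2}.} Write $\BG=\kappa\BY+\BY\BC-\BH\BC$. By~\eqref{eq:facts}, $(\BY\BC,\BY)=y-(\BY^\top\BY,\BY)\le y-y^2/2$. Also $|(\BH\BC,\BY)|\le|\BH|^2+y/4$. It remains to note that $\frac54y-\frac12y^2\le1$.

\smallskip\noindent{\bf Proof of~\eqref{eq:b3}.} As $\mu=\nu+e$, the claim is equivalent to $e(y-\frac{10}7)\le2\nu(y+e)+2e^2$. This is clear for $y\le1$. For $y>1$, \eqref{eq:facts} bounds the left side by $4\nu e\le2\nu(y+e)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:compare}}\label{ss:p3}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main} for $2p\ge3(d+1)$]
Assume~\eqref{eq:hyp} with $\kappa=2p/(d+1)$, so that $\beta\ge2$.

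\noindent{\bf Step 1: choosing the parameters.} Take $\eta=\frac12$, $t=\kappa/(2\beta)$ and $t'=2t$. Set
\[
\theta:=\frac{\beta-1}\kappa\in\Big[\frac13,1\Big),\qquad\epsilon:=\theta-\frac13=\frac{2(\beta-2)}{3\kappa},\qquad a_0:=2\beta-1-\frac\mu2,\qquad b_0:=\theta-\frac{\theta^2\mu}2 .
\]
Then $(1-t)/t=\theta$, $(t'-1)/t=1-\theta$ and $\rho=\frac{\beta-1}2+\frac\beta{2d}-\frac e2$. Dividing~\eqref{eq:avg} by $t^2$ gives
\[
\E\Big[a_0\ell-b_0g-e\Big(\frac32\ell+\Big(\theta-\frac12\Big)g\Big)-y\,(\BD,\BT)\Big]+\frac{2\beta}{\kappa d}\E(\kappa\ell-g)\le0 .
\]
The last term is strictly positive by Lemma~\ref{lem:first}. Moreover $g-\ell=(\BD\BY,\BY)\ge0$, so $\frac32\ell+(\theta-\frac12)g\le\frac43\ell+\epsilon g$. Inserting~\eqref{eq:means1}, \eqref{eq:means2} and~\eqref{eq:DT}, we obtain
\begin{equation}\label{eq:contra}
c_0+(\beta b_0+\delta_0)\E e+\Gamma(\BX)-\E\Big[u\,\Xi+e\Big(\frac\beta2y+\frac43\ell+\epsilon g\Big)\Big]<0,
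\end{equation}
where $\BX:=a_0\I+b_0\BM^\top\BM+v\BSigma$ and
\[
c_0:=v(a_0-\kappa b_0-\delta_0)+b_0(\mu-\mu_2)=v\Big((\beta\theta-1)\mu+\frac{\mu_2}2\Big)+b_0(\mu-\mu_2).
\]

\noindent{\bf Step 2: estimating the coefficients.} The number $b_0$ increases with $\theta$, so $b_0\ge\frac13-\frac\mu{18}\ge\frac5{18}$. Also $\beta\theta-\frac23=\frac{3\beta+1}{3\kappa}(\beta-2)\ge\frac79(\beta-2)$. Using $v\ge\mu-\mu_2\ge0$, and then~\eqref{eq:means1} with the Cauchy-Schwarz inequality, we get
\[
c_0-\tfrac79(\beta-2)\mu v\ \ge\ \tfrac16v\mu_2+\tfrac5{18}\mu(\mu-\mu_2)\ \ge\ \tfrac49\mu_2(\mu-\mu_2)\ \ge\ \tfrac49\E\xi^2+\tfrac49\mu_2\E e .
\]
The resulting coefficient of $\E e$ satisfies
\[
\tfrac49\mu_2+\beta b_0+\delta_0\ge\tfrac5{18}\beta+2+\tfrac12(\beta-2)-\tfrac1{18}=\tfrac52+\tfrac79(\beta-2).
\]
Since $b_0\ge v/4$, we have $\lambda_{\min}(\BX)\ge a_0+\frac34v$. Together with $1+5\mu\ge6\mu$ and $(\beta-2)/\beta\ge\frac32\epsilon$, this gives
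\[
\frac{\lambda_{\min}(\BX)}\beta\ge\frac58(3-\mu)+(1+5\mu)\frac{\beta-2}{8\beta}\ge\frac58(3-\mu)+\epsilon\mu .
\]
By~\eqref{eq:Gamma} and $e\le\mu\le1$, we conclude that $\Gamma(\BX)\ge\E\big[\frac58(3-\mu)|\BH|^2+\epsilon e|\BH|^2+\frac54e\big]$.

\noindent{\bf Step 3: the contradiction.} Substitute these bounds into~\eqref{eq:contra}, write $\mu v=\mu\E(y+e)$, and subtract the average of~\eqref{eq:b1}. What is left is
\[
\E\Big[(\beta-2)\Big(\frac79\mu(y+e)+\frac79e-\frac12ey\Big)-\epsilon e\,(g-|\BH|^2)\Big]<0 .
\]
By~\eqref{eq:b2} and $\kappa\ge3$, we have $\epsilon(g-|\BH|^2)\le(\beta-2)(\frac23y+\frac29)$. The integrand is therefore at least $(\beta-2)\big(\frac79\mu(y+e)+\frac59e-\frac76ey\big)$. This is nonnegative by~\eqref{eq:b3}, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main} for $2p<3(d+1)$]
Now $\kappa=\alpha(p,d)$ is the larger root of
\[
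P(x):=2(d+1)x^2-(4p+1)x+2p .
\]
As $P(1)<0<P(2p/(d+1))$, we have $0<\beta<2$. Assume~\eqref{eq:hyp} and take $\eta=0$, so that $\BT=\I$ and $\rho>0$ is constant. Since $\tr\BY\ge y/2$,
\[
y\,(\BD,\BT)=y(\kappa-\tr\BY+\tr\BH)\le\kappa y-\tfrac12y^2+y|\BH|\le\kappa y+\tfrac12|\BH|^2 .
\]
By Lemma~\ref{lem:first}, the average of the right side is at most $\kappa v+\frac\beta2\Gamma(\I)$. Choose $t=\kappa/(\kappa+\beta)$ and $t'=\kappa/\beta$. By~\eqref{eq:means2}, the left side of~\eqref{eq:avg} is at least
\[
\kappa v\Big(\frac\rho\beta-\frac1{2d}-\frac\beta{2\beta+1}\Big)+\Big(t^2\Big(1-\frac\beta2\Big)+t'^2\rho\Big)\Gamma(\I).
\]
The first bracket equals $-P(\kappa)/(2d\beta(2\beta+1))=0$, and the second term is positive. This contradicts~\eqref{eq:avg}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:compare}]
Let $k=p-d$. We have $2p/(d+1)\ge p/d$ and $P(p/d)=\frac pd(1-2k+2k/d)\le0$, so $\alpha(p,d)\ge p/d$.

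By~\cite[(2.1)--(2.2)]{L26}, $\alpha_G$ satisfies $r(\tau)\ge\alpha_G\,G(1-\alpha_G^{-1},\tau)$ for some parameter $\tau\in[0,1]$. Here $r(\tau)=2(d-1)\tau^2+k$, and $G$ is a supremum over three variables. Setting all three equal to $1/d$ shows that
\[
G\ge G_0(\tau):=c\,\big(d(1-\tau)^2+2\tau(1-\tau)\big)+\Big(2d-\frac{pd}{pd-1}\Big)\tau^2,\qquad c:=2-\frac p{dk}.
\]
For $d\ge2$ we have $cp\ge2k-k/d\ge3k/2$ and $pd/(pd-1)\le6/5$. Hence
\[
\frac pdG_0(\tau)-r(\tau)\ge\Big(k-\frac kd\Big)(1-\tau)^2-2\Big(k-\frac{3k}{2d}\Big)\tau(1-\tau)+\Big(k-\frac{6k}{5d}\Big)\tau^2>0,
\]
and so $\alpha_G<p/d$.
\end{proof}

\subsection{Construction of spurious local minimizers}\label{ss:p4}

We first choose the joint law of a distinguished diagonal entry $s$ of $\BS$ and the matching entry $z$ of $\BD$.

\begin{lemma}\label{lem:seed}
Let $2\le\kappa<2\varrho_0$ and $\beta=\kappa-1$. There are a random variable $s\in\{-1,0,1\}$ with positive rational probabilities, and numbers $z_{-1},z_0,z_1>0$, such that $z:=z_s$, $m:=\E s$ and $q:=\E s^2$ satisfy $\E[s(z-\beta)]=m$ and
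\begin{gather}
\E[s^2z(z-\beta)]<\kappa m^2,\tag{S1}\\
\E\frac{s^2z}{z+\beta}>\frac1\kappa,\tag{S2}\\
\frac2\kappa\min_{x\in\RR}\E\Big[\varphi(z,\beta)\Big(\frac1z+xs\Big)^2\Big]>\E\frac1z-\frac1\kappa,\tag{S3}\\
\frac{1-q}{z_0}+\frac{m^2}{\E[s^2z]}<\frac1\kappa,\tag{S4}\\
\gamma:=\frac1\kappa-\frac12+(1-q)\Big(\frac{z_0}{z_0+\beta}-\frac{z_0(z_0-\beta)}{2\beta}\Big)>0.\tag{S5}
\end{gather}
If $\kappa>2$, one can also require
\begin{equation}
\frac{1-q}{z_0}+\frac12\E\frac{s^2}z+\frac m{2q}\E\frac sz<\frac1\kappa.\tag{S6}
\end{equation}
\end{lemma}

\begin{proof}
Fix constants $c_1>0$ and $c_2$, and let $m\downarrow0$. Put $q=2/\kappa-c_1m^2$ and $\mathbb P(s=\pm1)=(q\pm m)/2$. Define $z_{\pm1}$ by the two linear equations
\[
\E[s(z-\beta)]=m,\qquad\E[s^2(z-\beta)]=c_2m^2 .
\]
Then $z_{\pm1}=\beta\pm\kappa m/2+O(m^2)$. For smooth $f$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
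\begin{aligned}
\E[s^2f(z)]&=qf(\beta)+m^2\big(c_2f'(\beta)+\tfrac\kappa4f''(\beta)\big)+O(m^3),\\
\E[sf(z)]&=m\big(f(\beta)+f'(\beta)\big)+O(m^2).
\end{aligned}
\end{equation}
After minimizing in $x$, condition (S3) becomes
\begin{equation}\label{eq:S3}
\E f_3(z)>\frac{\big(\E[s\beta/(z+\beta)]\big)^2}{\E[s^2\varphi(z,\beta)]}=\frac{\kappa(2\beta-1)^2}{16\beta^3}m^2+O(m^3),\qquad f_3(z):=\frac12-\frac{\beta-1}{2z}-\frac1{z+\beta}.
\end{equation}
Here $f_3(\beta)=0$, $f_3'(\beta)=\frac{2\beta-1}{4\beta^2}$ and $f_3''(\beta)=-\frac{4\beta-3}{4\beta^3}$.

\noindent{\bf Case 1: $\kappa>2$.} Define $z_0$ by $(1-q)(z_0-\beta)=c_3m^2$. Then $(1-q)f(z_0)=(1-q)f(\beta)+c_3m^2f'(\beta)+O(m^4)$. The left side of (S4) tends to $(\beta-1)/(\kappa\beta)<1/\kappa$. In each of the other five conditions, the two sides agree at $m=0$. Comparing the coefficients of $m^2$ by~\eqref{eq:taylor}, these conditions hold for small $m$ provided that
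\begin{gather*}
\text{(S1): }c_2<\frac\kappa{2\beta},\qquad\text{(S2): }c_1<\frac{c_2}{2\beta}-\frac\kappa{8\beta^2},\qquad\text{(S3): }c_2+c_3>\frac{\kappa(2\beta^2-1)}{2\beta(2\beta-1)},\\
\text{(S5): }c_3<\frac{2\beta c_1}{2\beta-1},\qquad\text{(S6): }c_3>\frac{\beta c_1-c_2}2+\frac\kappa{4\beta}+\frac{\kappa(\beta-1)}4 .
\end{gather*}
The first two allow $(c_1,c_2)$ arbitrarily close to $(\frac\kappa{8\beta^2},\frac\kappa{2\beta})$. At that point the last three read
\[
\max\Big\{\frac{\beta-1}{2\beta-1},\ \frac{(2\beta-1)^2}{16\beta}\Big\}<\frac{c_3}\kappa<\frac1{4\beta(2\beta-1)} .
\]
Such a $c_3$ exists when $(2\beta-1)^2<2$ and $(2\beta-1)^3<4$. Both hold, because $\kappa<2\varrho_0$ means $2\beta-1<\sqrt2$.

\noindent{\bf Case 2: $\kappa=2$.} Now $1-q=c_1m^2$, and we take $z_0=3/2$. Then (S4) holds for small $m$, and $\gamma=\frac9{40}c_1m^2>0$. Conditions (S1) and (S2) follow from $c_2<1$ and $c_1<c_2/2-1/4$, as before. Since $f_3(3/2)=1/10$, \eqref{eq:S3} follows from $c_1/10+c_2/4>1/4$. The values $c_1=1/5$ and $c_2=19/20$ meet all three requirements.

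In both cases, fix a small $m$. All the inequalities are strict, so we may move $m$ and $q$ to nearby rationals and solve the two linear equations again.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:example}]
Take $(s,z)$ and $\gamma$ from Lemma~\ref{lem:seed}, applied with $2\varrho$ in place of $\kappa$. From now on
\[
\kappa:=\frac{2p}{d+1+\gamma j},\qquad\beta:=\kappa-1,
\]
and $o(1)$ refers to the limit $(p/d,j/d)\to(\varrho,0)$, which forces $d\to\infty$. Add $\kappa-2\varrho=o(1)$ to all three values of $z$. This preserves $\E[s(z-\beta)]=m$ exactly, and it preserves the strict inequalities when $\varepsilon$ is small. Let $h=\beta+o(1)$ be the larger root of
\begin{equation}\label{eq:h}
(d-j)\,h(h-\beta)+j(1-q)\,z_0(z_0-\beta)=0 .
\end{equation}

\noindent{\bf Step 1: the configuration.} We define a random block $(\BS,\BD)$ with $\BD$ diagonal. Row $a$ of $\BS$ has a single nonzero entry $\sigma_a\in\{\pm1\}$, in column $\pi(a)$, where $\pi$ is injective.
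\begin{itemize}
\item \emph{Type I, with probability $q$.} For $a\le j$, let $\pi(a)=a$, and let the pairs $(\sigma_a,D_a)$ be independent copies of $(s,z)$ conditioned on $s\ne0$. On $\{j+1,\dots,d\}$, $\pi$ is a uniform injection into $\{j+1,\dots,p\}$.
\item \emph{Type II, with probability $1-q$.} Here $\pi$ is a uniform injection of $\{1,\dots,d\}$ into $\{j+1,\dots,p\}$, which is possible since $j\le p-d$. For $a\le j$, let $D_a=z_0$.
\end{itemize}
In both types $D_a=h$ for $a>j$, and all unspecified signs are independent and uniform. The probabilities are rational, so this law is the empirical law of finitely many blocks. These blocks define $n$, $\BS$ and $\BD\succ0$.

For $a\le j$, the pair $(S_{aa},D_a)$ has the law of $(s,z)$. The only nonzero entries of $\BM=\E\BS$ are $M_{aa}=m$ for $a\le j$. We have
\begin{equation}\label{eq:moments}
\E[\BD\BS]=\kappa\BM,\qquad\E[\BS^\top(\BD^2-\beta\BD)\BS]\preceq\kappa\BM^\top\BM .
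\end{equation}
The equality is $\E[sz]=\kappa m$. In the inequality both sides are diagonal; the first $j$ entries are covered by (S1) and the others by~\eqref{eq:h}.

\noindent{\bf Step 2: the certificate.} Put $\BR:=\BD\BS-\kappa\BZ\BM$ and $\BQ:=n^{-1}\BS^\top\BR=\E[\BS^\top\BD\BS]-\kappa\BM^\top\BM$. The matrix $\BQ$ is diagonal, and it is positive definite by (S4). By~\eqref{eq:moments},
\[
\BZ^\top\BR=0,\qquad n^{-1}\BR^\top\BR=\E[\BS^\top\BD^2\BS]-\kappa^2\BM^\top\BM\preceq\beta\BQ .
\]
So $\BK:=n^{-1}\BR\BQ^{-1}\BR^\top$ satisfies $0\preceq\BK\preceq\beta\BP_\perp$ and $\BK\BS=\BR$, where $\BP_\perp:=\I-n^{-1}\BZ\BZ^\top$. Define
\[
\BL:=\kappa\BP_\perp-\BK .
\]
Then $\BP_\perp\preceq\BL\preceq\kappa\BP_\perp$, so $\BL$ is a certificate with $\cond(\BL)\le\kappa$. Also $\BL\BS=(\kappa\I-\BD)\BS$, so $\BS$ is first-order critical with $\BLambda=\kappa\I-\BD$. Its blocks are not all equal, so $\BS\BS^\top\neq\BZ\BZ^\top$.

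\noindent{\bf Step 3: reduction of the Hessian.} The range of $\BB=\kappa n^{-1}\BZ\BZ^\top+\BK$ is spanned by the columns of $\BB\BZ=\kappa\BZ$ and $\BB\BS=\BD\BS$. Hence, for each tangent $\BV$, some $\BU=\kappa^{-1}\BZ\BPsi+\BS\BX$ satisfies $\BB\BU=\BB\BV$, where $\BPsi\in\RR^{d\times p}$ and $\BX\in\RR^{p\times p}$. Blockwise, $\BF=\BPsi+\BD\BS\BX$. Writing $x_{cc'}:=X_{cc'}+X_{c'c}$ and using $\E[\BD\BS]=\kappa\BM$, we find
\begin{equation}\label{eq:Q}
\begin{aligned}
\mathcal Q(\BU)={}&\frac12\E\sum_{a,b}\varphi(D_a,D_b)\Big(\frac{\sigma_a\Psi_{a\pi(b)}}{D_a}+\frac{\sigma_b\Psi_{b\pi(a)}}{D_b}+x_{\pi(a)\pi(b)}\Big)^2\\
&-\sum_{a,c}\Big(\E\frac1{D_a}-\frac1\kappa\Big)\Psi_{ac}^2 .
\end{aligned}
\end{equation}
We claim that this form is positive definite in $(\BPsi,x)$.

The law of $(\BS,\BD)$ is unchanged if we flip the signs of any rows and columns of $\BS$, provided that for $a\le j$ row $a$ and column $a$ are flipped together. The form~\eqref{eq:Q} is invariant under the corresponding sign changes of $\BPsi$ and $x$. It therefore has no cross term between two variables that transform differently. The variables fixed by all flips are $\Psi_{aa}$ for $a\le j$ and the $x_{cc}$. They occur only in summands with $a=b$, and there $\Psi_{aa}$ is coupled to $x_{aa}$ alone. It thus suffices to check each of the six groups below, with all other variables set to zero.

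\noindent{\bf Step 4: positivity.} Write $\zeta:=\E z^{-1}-\kappa^{-1}$.

(i) \emph{$x_{cc'}$ with $c,c'>j$.} The coefficient is positive, because $c$ and $c'$ lie in the image of $\pi$ with positive probability.

(ii) \emph{$\Psi_{ac}$ with $a,c>j$.} We sum over the row that $\pi$ sends to $c$. The coefficient is
\[
\frac1{(p-j)h}\Big(1+\frac{d-j-1}2+\frac{j(1-q)z_0}{z_0+h}\Big)-\frac1h+\frac1\kappa .
\]
Multiply by $(p-j)h$, and use $p/\kappa=(d+1+\gamma j)/2$ and~\eqref{eq:h}. The result is
\[
j\Big(\frac1\kappa-\frac12-\frac\gamma2+\frac{(1-q)z_0}{z_0+h}-\frac{p-j}{\kappa(d-j)}\cdot\frac{(1-q)z_0(z_0-\beta)}h\Big)=j\Big(\frac\gamma2+o(1)\Big),
\]
which is positive by (S5).

(iii) \emph{$\Psi_{ac}$ with $c\le j<a$.} The coefficient is $h^{-1}\big(\E\frac{s^2z}{z+h}-1+\frac h\kappa\big)$, which is positive by (S2).

(iv) \emph{$(\Psi_{ac},x_{ac})$ with $a\le j<c$.} Keep only the squares in which $c=\pi(b)$ for some $b>j$. In either type this event has probability $(d-j)/(p-j)=2/\kappa+o(1)$, independently of $(S_{aa},D_a)$. The form is thus at least
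\[
\frac{d-j}{p-j}\,\E\Big[\varphi(z,h)\Big(\frac{\Psi_{ac}}z+s\,x_{ac}\Big)^2\Big]-\zeta\Psi_{ac}^2,
\]
which is positive definite by (S3).

(v) \emph{$(\Psi_{aa},x_{aa})$ with $a\le j$.} The form is $\E[s^2z(s\Psi_{aa}/z+x_{aa}/2)^2]-\zeta\Psi_{aa}^2$. It is strictly convex in $x_{aa}$, with minimum $\big(\E[s^2/z]-m^2/\E[s^2z]-\zeta\big)\Psi_{aa}^2$. So it is positive definite by (S4).

(vi) \emph{$(\Psi_{ab},\Psi_{ba},x_{ab})$ with $a<b\le j$.} This group exists only when $j\ge2$, so (S6) is available. Let $\E'$ be the expectation over two independent copies $(s,z),(s',z')$, conditioned on $ss'\ne0$. The form is
\[
q\,\E'\Big[\varphi(z,z')\Big(\frac{s\Psi_{ab}}z+\frac{s'\Psi_{ba}}{z'}+x_{ab}\Big)^2\Big]-\zeta(\Psi_{ab}^2+\Psi_{ba}^2).
\]
It is symmetric in $\Psi_{ab}$ and $\Psi_{ba}$, so we may treat $(\psi,-\psi,0)$ and $(\psi,\psi,x)$ separately. At $(\psi,-\psi,0)$ only $s\ne s'$ contributes, and the value is
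\[
2\psi^2\Big(\frac{q^2-m^2}{4q}\Big(\frac1{z_1}+\frac1{z_{-1}}\Big)-\zeta\Big)=2\psi^2\Big(\frac12\E\frac{s^2}z-\frac m{2q}\E\frac sz-\zeta\Big).
\]
By (S6) this is positive for $\psi\ne0$. At $(\psi,\psi,x)$, put $f=s\psi/z+x/2$ and $f'=s'\psi/z'+x/2$. Then $(f+f')^2=(f-f')^2+4ff'$, and $\E'[\varphi(z,z')ff']\ge0$ because $\varphi$ is a positive semidefinite kernel. So the value is at least the one at $(\psi,-\psi,0)$. It is also positive when $\psi=0$ and $x\ne0$.

This proves the claim for small $\varepsilon$.

\noindent{\bf Step 5: local minimality.} By Lemma~\ref{lem:dual}(b), the Hessian at $\BS$ is positive semidefinite. If it vanishes on a tangent $\BV$, then $\BPsi=0$ and $\BX$ is skew-symmetric, and~\eqref{eq:identity} gives $\BV=\BS\BX$. Its kernel is therefore the tangent space of the orbit $\BS\Od(p)$. It follows that $\BS$ is a nondegenerate local minimizer on a submanifold complementary to the orbit. Every nearby feasible point is a rotation of a point of that submanifold, and the objective is invariant under rotations. Hence $\BS$ is a local minimizer of~\eqref{def:bm}.
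\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}\label{ss:p5}

\begin{proof}[\bf Proof of (a) and (b)]
For (a), cover $[1,\varrho]$ by finitely many of the open intervals given by Proposition~\ref{prop:example}. Take $j=1$, and let $c$ be the smallest of the corresponding values of $\gamma$.

For (b), fix $0<\varepsilon'<\min\{\varepsilon,\varrho-1\}$ and take $j=\lfloor\varepsilon'd\rfloor$. This gives $\limsup\alpha_*(p,d)\le2\varrho/(1+\gamma\varepsilon')$.
\end{proof}

\begin{proof}[\bf Proof of (c)]
By (a), $\alpha_*(d+1,d)<2$ for some $d$. It remains to show that $\alpha_*(p+1,d+1)\le\alpha_*(p,d)$ for $p>d$.

Let $\BS$ be a spurious second-order critical point for $\BL$, and let $\kappa=\lambda_{\max}(\BL)$. Replace each $\BS_i$ by $\blkdiag(1,\BS_i)$. Extend $\BL$ by letting it act as $\kappa(\I_n-n^{-1}\boldsymbol1\boldsymbol1^\top)$ on the $n$ new coordinates. The result is a certificate with the same condition number. The new point is not optimal, and it is first-order critical with multipliers $\blkdiag(0,\BLambda_{ii})$. Its tangent vectors have blocks
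\[
\begin{bmatrix}0&\bw_i^\top\\-\BS_i\bw_i&\BV_i\end{bmatrix},\qquad\bw_i\in\RR^p,\quad\BV\text{ tangent at }\BS .
\]
Let $\bar\bw$ be the mean of the $\bw_i$, and let $\bx\in\RR^{nd}$ have blocks $\BS_i(\bw_i-\bar\bw)$. Since $(\BL-\BLambda)\BS=0$, the Hessian form equals
\[
\kappa\sum_i\|\bw_i-\bar\bw\|^2+\bx^\top(\BL-\BLambda)\bx+\lag\BV,(\BL-\BLambda)\BV\rag .
\]
The last term is nonnegative. By~\eqref{eq:Lam}, the middle term is at least $-\kappa\|\bx\|^2\ge-\kappa\sum_i\|\bw_i-\bar\bw\|^2$. So the new point is again a spurious second-order critical point.
\end{proof}

\end{document}
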